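# Matrix Kendall's tau without separability: an exact arcsine correction

Claude

*Autonomous unpublished manuscript*

The row and column matrix Kendall's tau of an elliptical $p\times q$ random matrix have the eigenvectors of the row and column scatter matrices when the scatter is a Kronecker product. We ask what can replace them when it is not. For $p,q\ge2$, no nontrivial kernel based on one normalized difference of observations, as Kendall's tau is, keeps this property. Two independent differences suffice. An explicit arcsine-weighted cross term makes the expectation exactly proportional to the row or column scatter matrix, in every dimension, for every radial law and every scatter of rank at least three. This kernel is unbounded, which is unavoidable for the row problem when $p\ge2$ and $q\ge3$. With three differences we obtain the same proportionality from a kernel bounded by an absolute constant, for every scatter of rank at least two. From $T$ independent observations it estimates the row and column scatter matrices, up to scale, with Frobenius error of order $T^{-1/2}$ relative to their trace. This bound needs no condition on the dimensions, the moments or the condition number.

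## 1 Introduction

Let $X$ be a $p\times q$ random matrix, let $\widetilde X$ be an independent copy, and put $U=(X-\widetilde X)/\|X-\widetilde X\|_F$. He et al. (2022) introduced the row and column matrix Kendall's tau
$$K_r=\mathbb E(UU^\top),\qquad K_c=\mathbb E(U^\top U).$$
They proved that if $\operatorname{Vec}(X)$ is elliptical with separable scatter $\Omega\otimes\Sigma$, then $K_r$ and $K_c$ have the eigenvectors of $\Sigma$ and $\Omega$, in the same order. They suggested robust two-dimensional principal component analysis (2D-PCA) as an application.

However, 2D-PCA (Yang et al., 2004) does not presuppose separability, and the factor model studied by He et al. is itself not separable. We therefore ask: *is there a Kendall-type statistic that has the right row and column eigenvectors without separability, and how many differences must it use?*

### 1.1 Literature Review on Related Works

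The multivariate Kendall's tau of Choi and Marden (1998) has the eigenvectors of the scatter matrix of any elliptical vector (Marden, 1999). Han and Liu (2018) used it for PCA in high dimensions. Its eigenvalues are a nonlinear function of those of the scatter. This distortion leaves the vector principal components unchanged. But $K_r$ is a partial trace of the multivariate Kendall's tau, and a partial trace can turn an error in eigenvalues into an error in eigenvectors. The recent theory of Yang et al. (2026) for spatial-sign PCA of tensors also assumes separability.

Several remedies for the distortion are known for vectors. In dimension two, the square of Kendall's tau is proportional to the scatter; see Dürre et al. (2015). The equivalent Cauchy model also has closed-form unbiased estimators (Akaoka et al., 2021). In higher dimensions, Dürre et al. (2016) showed that the eigenvalue map is injective, and it can be inverted numerically (Dürre et al., 2017) or approximately (Raninen and Ollila, 2022). Elmerraji et al. (2026) study regimes in which the bias vanishes as the dimension grows. The estimators of Tyler (1987) and Dümbgen (1998) are consistent, but on vectorized matrices they need more than $pq$ observations.

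We look instead for an exact identity involving a fixed number of observations. Asking for the smallest such number goes back to Halmos (1946).

### 1.2 Contributions and Paper Organization

Our first contribution is such an identity. Let $\Gamma$ be the scatter of $\operatorname{Vec}(X)$, let $\Gamma_r$ be the row scatter, and let $\gamma=\operatorname{Tr}(U_1^\top U_2)$ for independent copies $U_1,U_2$ of $U$. If $\Gamma$ has rank at least three, then
$$K_r+2\,\mathbb E\left(\frac{\arcsin\gamma}{\sqrt{1-\gamma^2}}\,U_1U_2^\top\right)=c(\Gamma)\,\Gamma_r,\qquad c(\Gamma)>0 .$$
To our knowledge this is new even for vectors.

Secondly, we determine how many independent differences are needed to get the row eigenvectors right at every positive definite $\Gamma$. The number is two when $p,q\ge2$. If the kernel must be bounded, it is three when $p\ge2$ and $q\ge3$. For vectors, one difference and a bounded kernel suffice, so both obstructions are specific to matrix data.

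Thirdly, we prove error bounds for 2D-PCA from independent elliptical observations, with constants free of $p$ and $q$. The bounded kernel needs only $\operatorname{rank}(\Gamma)\ge2$ and an eigengap. The arcsine kernel also needs part of the trace of $\Gamma$ to lie outside its eight largest eigenvalues.

Section 2 defines the statistics, Section 3 states the theorems, and Section 4 discusses what remains open. Proofs are in the supplementary materials.

Throughout, $d=pq$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. For a $d\times d$ matrix $S$, the partial traces $S_r$ and $S_c$ are defined by linearity from
$$\{\operatorname{Vec}(A)\operatorname{Vec}(B)^\top\}_r=AB^\top,\qquad \{\operatorname{Vec}(A)\operatorname{Vec}(B)^\top\}_c=A^\top B .$$
The letter $C$ denotes an absolute constant that may change from line to line. Results are stated for rows, and transposition gives those for columns.

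## 2 Methodology

### 2.1 Matrix Kendall's tau under a general scatter

**Definition 2.1.** A $p\times q$ random matrix $X$ is *elliptical with scatter* $\Gamma$ if $\operatorname{Vec}(X)\overset d=\mu+rAv$. Here $A$ is $d\times\ell$ of rank $\ell$, $\Gamma=AA^\top$, $v$ is uniform on the unit sphere of $\mathbb R^\ell$, and $r>0$ is independent of $v$. The *row* and *column scatter matrices* are $\Gamma_r$ and $\Gamma_c$.

When second moments exist, $\Gamma_r$ is proportional to $\mathbb E(X-\mathbb EX)(X-\mathbb EX)^\top$, whose eigenvectors define 2D-PCA. If $\Gamma=\Omega\otimes\Sigma$, then $\Gamma_r=\operatorname{Tr}(\Omega)\Sigma$.

Let $Z$ be a random matrix with $z=\operatorname{Vec}(Z)\sim N(0,\Gamma)$. For $\ell\ge2$, the difference of two independent copies of $rv$ is spherical and almost surely nonzero. Hence
$$U\overset d=Z/\|Z\|_F, \tag{2.1}$$
whatever the location and the law of $r$. We write $u=\operatorname{Vec}(U)$ and $K=\mathbb E(uu^\top)$.

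**Example 2.1.** Let $X$ be a $2\times2$ matrix of independent normal entries with variances $\begin{pmatrix}3&0\\1&1\end{pmatrix}$. Then $\Gamma_r=\operatorname{diag}(3,2)$. The matrix $K_r$ is diagonal with trace one. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so
$$(K_r)_{11}=\int_0^1\frac{3y^2}{1+2y^2}\,dy=\frac32\Big(1-\frac{\arctan\sqrt2}{\sqrt2}\Big)\approx0.487<\frac12 .$$
The leading eigenvector of $K_r$ is thus orthogonal to that of $\Gamma_r$. By continuity, this persists when the zero variance is replaced by a small positive one.

One might hope to repair this by changing the norm in the definition of $K_r$. The next definition covers all such attempts.

**Definition 2.2.** A *kernel of degree* $m$ is a Borel function $h(U_1,\dots,U_m)$ of $m$ independent copies of $U$, with values in the symmetric $p\times p$ matrices, that is integrable for every positive definite $\Gamma$. It is *aligned* if $\mathbb Eh$ commutes with $\Gamma_r$ for every such $\Gamma$. It is *trivial* if $\mathbb Eh$ is a multiple of $I_p$ for every such $\Gamma$.

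Alignment is a weak requirement. It asks only for a common basis of eigenvectors, in any order.

### 2.2 The arcsine correction

Put $w(\gamma)=\arcsin(\gamma)/\sqrt{1-\gamma^2}$ for $|\gamma|<1$, and $w(\pm1)=0$. For unit vectors $u_1,u_2$, define
$$H(u_1,u_2)=\tfrac12(u_1u_1^\top+u_2u_2^\top)+w(u_1^\top u_2)\,(u_1u_2^\top+u_2u_1^\top).$$

**Proposition 2.1.** *Let $X$ be elliptical with scatter $\Gamma$ of rank at least three. Then $H(u_1,u_2)$ is integrable and*
$$\mathbb E\,H(u_1,u_2)=c(\Gamma)\,\Gamma,\qquad \frac1{\operatorname{Tr}\Gamma}\le c(\Gamma):=\mathbb E\|Z\|_F^{-2}<\infty .$$
*In particular, $\mathbb EH_r=c(\Gamma)\Gamma_r$ and $\mathbb EH_c=c(\Gamma)\Gamma_c$.*

For instance, the matrix elliptical factor model has scatter $\mathbf C\mathbf C^\top\otimes\mathbf R\mathbf R^\top+\Omega_e\otimes\Sigma_e$, where $\mathbf R$ and $\mathbf C$ are the loading matrices. In that model $\mathbb EH_r$ is exactly proportional to $\|\mathbf C\|_F^2\,\mathbf R\mathbf R^\top+\operatorname{Tr}(\Omega_e)\Sigma_e$.

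Given $X_1,\dots,X_T$, let $n=\lfloor T/2\rfloor$, $U_t=(X_{2t}-X_{2t-1})/\|X_{2t}-X_{2t-1}\|_F$ and $\gamma_{st}=\operatorname{Tr}(U_s^\top U_t)$. Let $\widehat H$ be the average of $H(u_s,u_t)$ over $1\le s<t\le n$. Its row version is
$$\widehat H_r=\frac1n\sum_{t=1}^nU_tU_t^\top+\frac2{n(n-1)}\sum_{s\ne t}w(\gamma_{st})\,U_sU_t^\top .$$
It has no tuning parameter and costs $O(T^2pq+Tp^2q)$ operations. By (2.1), its distribution depends only on $\Gamma$.

### 2.3 A bounded kernel

The weight $w$ diverges when two differences are nearly parallel. A third difference removes this singularity. For $x,y\in\mathbb R^d$ and $Y=(x,y)$, put
$$g(x,y)=g(Y)=\frac{\det(Y^\top Y)}{\|Y\|_F^6},\qquad g(0)=0 .$$
This function is homogeneous of degree $-2$ and invariant under $Y\mapsto YQ$ for $Q\in O(2)$. In particular, it is even in each of $x$ and $y$. Define
$$D_{s,t}(x_1,x_2,x_3)=\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2\,g(\epsilon_1sx_1-x_3,\ \epsilon_2tx_2-x_3).$$
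For $\sigma_1,\sigma_2>0$, let $\tau_1>\tau_2>0$ be the eigenvalues of
$$\Lambda=\begin{pmatrix}1+\sigma_1&1\\1&1+\sigma_2\end{pmatrix}.$$
With the explicit matrices $j_\lambda(u_1,u_2)$ given in (C.3), set
$$
\begin{aligned}
G(u_1,u_2,u_3)={}&\frac{u_1u_2^\top+u_2u_1^\top}2\int_0^\infty\!\!\int_0^\infty D_{s,t}(u_1,u_2,u_3)\,ds\,dt\\
&-\int_0^\infty\!\!\int_0^\infty\left\{\frac{j_{\tau_2/\tau_1}(u_1,u_2)}{\tau_1^2}-\frac{j_{\tau_1/\tau_2}(u_1,u_2)}{\tau_2^2}\right\}\frac{d\sigma_1\,d\sigma_2}{\tau_1-\tau_2}.
\end{aligned}\tag{2.2}
$$
Let $\widehat G$ be the average of $G(u_{3i-2},u_{3i-1},u_{3i})$ over $1\le i\le\lfloor T/6\rfloor$. A term is set to zero if one of its differences vanishes.

## 3 Theoretical Analysis

We use two assumptions.

**Assumption A** (Elliptical sampling). The matrices $X_1,\dots,X_T$ are i.i.d. and elliptical, with scatter $\Gamma$ of rank at least two.

**Assumption B** (Spread of the spectrum). For some $\kappa>0$, $\sum_{j\ge9}\lambda_j(\Gamma)\ge\kappa\operatorname{Tr}\Gamma$.

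Assumption B is used only for the error bounds of $\widehat H$. It allows pervasive factors. Under the factor model assumptions of He et al. (2022), it holds with a fixed $\kappa$ for all large $pq$, because $\operatorname{Tr}\Gamma=O(pq)$ and $\lambda_d(\Gamma)$ is bounded below.

The first theorem gives the lower bounds.

**Theorem 3.1.** *Let $p\ge2$.*

*(i) If $q\ge2$, every aligned kernel of degree one is trivial.*

*(ii) If $q\ge3$, every bounded aligned kernel of degree two is trivial.*

Part (i) rules out every other normalization of the difference $X-\widetilde X$ that is scale invariant. The proof of (ii) does not use scale invariance, and applies to any bounded function of two independent Gaussian matrices. Truncating or downweighting large differences therefore does not help either.

**Theorem 3.2.** *The matrix $G$ in (2.2) is well defined for all unit vectors, has rank at most two, and satisfies $\|G\|\le C$. Under Assumption A,*
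$$\mathbb E\,G(u_1,u_2,u_3)=c_*(\Gamma)\,\Gamma,\qquad\text{where}\quad c_*(\Gamma)\operatorname{Tr}\Gamma\ge1/C .$$

The lower bound on $c_*$ shows that the mean remains comparable to the size of the kernel, even when $\Gamma$ is close to rank one. Together with Proposition 2.1, the two theorems answer the question of Section 1.

**Corollary 3.1.** *For $p,q\ge2$, the smallest degree of a nontrivial aligned kernel is two. For $p\ge2$ and $q\ge3$, the smallest degree of a bounded nontrivial aligned kernel is three.*

We turn to the sample versions. The factors $c(\Gamma)$ and $c_*(\Gamma)$ need not be estimated, since they affect neither eigenvectors nor eigenvalue ratios.

**Theorem 3.3.** *Under Assumptions A and B with $T\ge4$, every linear map $\mathcal L$ from the symmetric $d\times d$ matrices to a Euclidean space satisfies*
$$\mathbb E\big\|\mathcal L\big(\widehat H/c(\Gamma)-\Gamma\big)\big\|^2\le\frac{C}{\kappa^2T}\,\mathbb E\|\mathcal L(zz^\top)\|^2 .$$
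*In particular,*
$$\mathbb E\big\|\widehat H_r/c(\Gamma)-\Gamma_r\big\|_F^2\le\frac{C}{\kappa^2T}\big(\|\Gamma_r\|_F^2+\|\Gamma_c\|_F^2\big).$$

For comparison, the sample covariance of $T$ centered Gaussian observations has risk $T^{-1}\{\mathbb E\|\mathcal L(zz^\top)\|^2-\|\mathcal L(\Gamma)\|^2\}$. For fixed $\kappa$, the estimator $\widehat H$ attains this risk at every radial law, up to a constant factor and the term $\|\mathcal L(\Gamma)\|^2/T$.

**Theorem 3.4.** *Let Assumption A hold with $T\ge6$, and let $0<\delta<1$ and $\varepsilon\ge0$. Suppose that at most $\varepsilon T$ observations are replaced by arbitrary matrices before $\widehat G$ is computed. With probability at least $1-\delta$,*
$$\big\|\widehat G_r/c_*(\Gamma)-\Gamma_r\big\|_F\le C\operatorname{Tr}(\Gamma)\left(\sqrt{\frac{\log(2/\delta)}T}+\varepsilon\right).$$

**Corollary 3.2.** *Suppose that $\Delta=\lambda_k(\Gamma_r)-\lambda_{k+1}(\Gamma_r)>0$. Let $P$, $\widehat P_H$ and $\widehat P_G$ be the projections on the leading $k$ eigenvectors of $\Gamma_r$, $\widehat H_r$ and $\widehat G_r$. Under the conditions of Theorem 3.3,*
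$$\mathbb E\|\widehat P_H-P\|_F^2\le C\,\frac{\|\Gamma_r\|_F^2+\|\Gamma_c\|_F^2}{\kappa^2\Delta^2T}.$$
*Under those of Theorem 3.4, with probability at least $1-\delta$,*
$$\|\widehat P_G-P\|_F\le\frac{C\operatorname{Tr}\Gamma}{\Delta}\left(\sqrt{\frac{\log(2/\delta)}T}+\varepsilon\right).$$

By Example 2.1, the last bound fails for the sample matrix Kendall's tau, even without contamination. Table 1 compares the three kernels.

*Table 1: Row kernels for $p,q\ge2$ and a general positive definite scatter.*

| Kernel | Degree | Bounded | Expectation |
|---|---|---|---|
| $UU^\top$ (He et al., 2022) | 1 | yes | need not commute with $\Gamma_r$ |
| $H_r$ | 2 | no | $c(\Gamma)\,\Gamma_r$ |
| $G_r$ | 3 | yes | $c_*(\Gamma)\,\Gamma_r$ |

## 4 Conclusion and Discussion

The eigenvector property of matrix Kendall's tau fails for general elliptical scatter, and no nontrivial kernel of degree one restores it. Kernels of degrees two and three recover the whole scatter matrix up to scale, provided its rank is at least three or two, respectively. These identities hold before any partial trace is taken, so they also apply to every mode of an elliptical tensor.

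Some questions remain. We have not decided whether a bounded nontrivial aligned kernel of degree two exists when $q=2$. Our degrees count independent differences, and kernels built from overlapping differences might use fewer observations. The constants have not been optimized, and we have made no numerical study. In particular, $G$ requires numerical integration, and a closed form as simple as that of $H$ would be useful.

---

# Supplementary Materials

By (2.1), we may take $u_i=x_i/\|x_i\|$, where $x_1,x_2,\dots$ are independent $N(0,\Gamma)$ vectors.

## A Proof of Proposition

### Proof of Proposition 2.1

Let $\gamma=u_1^\top u_2$, which lies in $(-1,1)$ almost surely. Put
$$z_\psi=x_1\cos\psi-x_2\sin\psi,\qquad z'_\psi=x_1\sin\psi+x_2\cos\psi .$$
The substitution $t=\tan\psi$ gives
$$\int_0^{\pi/2}\frac{d\psi}{\|z_\psi\|^2}=\int_0^\infty\frac{dt}{\|x_1-tx_2\|^2}=\frac{\pi/2+\arcsin\gamma}{\|x_1\|\|x_2\|\sqrt{1-\gamma^2}} .$$
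The integral over $(-\pi/2,0)$ is the same with $-\gamma$ in place of $\gamma$. Subtracting,
$$w(\gamma)\,u_1u_2^\top=\frac12\int_{-\pi/2}^{\pi/2}\operatorname{sgn}(\psi)\,\frac{x_1x_2^\top}{\|z_\psi\|^2}\,d\psi. \tag{A.1}$$

For each $\psi$, the vectors $z_\psi$ and $z_\psi'$ are independent $N(0,\Gamma)$. The rank condition gives $c(\Gamma)<\infty$, and Jensen's inequality gives $c(\Gamma)\ge1/\operatorname{Tr}\Gamma$. Since $2\|x_1\|\|x_2\|\le\|z_\psi\|^2+\|z_\psi'\|^2$, the integrand in (A.1) has expected norm at most $\{1+c(\Gamma)\operatorname{Tr}\Gamma\}/2$. So Fubini's theorem applies.

Now
$$x_1x_2^\top=\sin\psi\cos\psi\,(z_\psi'z_\psi'^\top-z_\psi z_\psi^\top)+\cos^2\psi\,z_\psi z_\psi'^\top-\sin^2\psi\,z_\psi'z_\psi^\top .$$
After division by $\|z_\psi\|^2$, the last two terms have mean zero. Therefore
$$\mathbb E\frac{x_1x_2^\top}{\|z_\psi\|^2}=\sin\psi\cos\psi\,\{c(\Gamma)\Gamma-K\}.$$
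Integration in (A.1) yields $\mathbb E\{w(\gamma)u_1u_2^\top\}=\{c(\Gamma)\Gamma-K\}/2$, and hence $\mathbb EH=c(\Gamma)\Gamma$. ∎

## B Proof of the Main Theorems

### Proof of Theorem 3.1: lower bounds on the degree

Let $m=1$ in (i) and $m=2$ in (ii), so that $q>m$. Regard $h$ as a function of $x=(x_1,\dots,x_m)\in\mathbb R^{d\times m}$. Call a function on this space *invariant* if it is unchanged by $x\mapsto xQ$ for all $Q\in O(m)$.

Fix orthonormal $e,e'\in\mathbb R^p$. Let $f(x)$ be the average of $e'^\top h(xQ)e$ over $Q\in O(m)$. Then $f$ is invariant and $\mathbb Ef=e'^\top(\mathbb Eh)e$. In (i), $f$ is homogeneous of degree zero and integrable on the sphere. In (ii), it is bounded. In both cases it is a tempered distribution, and its Fourier transform $\hat f$ is invariant.

Let
$$\mathcal B=\{I_q\otimes(ev^\top+ve^\top):v\perp e\},$$
and let $\mathcal V$ be its orthogonal complement in the symmetric $d\times d$ matrices. Every nonzero element of $\mathcal B$ has trace zero and rank $2q>2m$. Moreover, $\Gamma\in\mathcal V$ exactly when $e$ is an eigenvector of $\Gamma_r$.

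The positive definite $\Gamma\in\mathcal V$ for which the corresponding eigenvalue is simple form a nonempty open subset of $\mathcal V$. On this set, alignment makes $e$ an eigenvector of $\mathbb Eh$, so $\mathbb Ef=0$. Lemma C.1 therefore applies. Taking $\ell=m$ there shows that $\hat f$ annihilates all invariant test functions supported on matrices of rank $m$. By invariance, $\hat f$ is supported on matrices of rank less than $m$.

For $m=1$, this says that $\hat f$ is supported at the origin. We show the same for $m=2$. Let $\varphi$ be an invariant test function that vanishes near the origin. Take $\tilde\varphi$ from Lemma C.1 with $\ell=1$. Then $\varphi_0=\varphi-\tilde\varphi$ is invariant, and it vanishes near the origin and on all matrices of rank one.

At a point $(a,0)$, the derivatives of $\varphi_0$ in the first column vanish because $\varphi_0(\cdot,0)=0$. Those in the second column vanish because $\varphi_0(a,b)=\varphi_0(a,-b)$. By invariance, $\nabla\varphi_0=0$ at every matrix of rank one. Lemma C.2 gives $\langle\hat f,\varphi_0\rangle=0$, and hence $\langle\hat f,\varphi\rangle=0$.

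In both cases, then, $f$ equals a polynomial almost everywhere. Being bounded or homogeneous of degree zero, it is constant. The constant is zero because $\mathbb Ef=0$ for some positive definite $\Gamma$. Thus $e'^\top(\mathbb Eh)e=0$ for every positive definite $\Gamma$ and every orthonormal pair $e,e'$. This means that $h$ is trivial. ∎

### Proof of Theorem 3.2: the bounded kernel

**Boundedness.** Lemma C.4 bounds the first term of (2.2). By Lemma C.3, the integrand of the second term has norm at most
$$\frac{C}{(\tau_1-\tau_2)\,\tau_1^{1/2}\,\tau_2^{3/2}}. \tag{B.1}$$
By symmetry, consider $\sigma_1\ge\sigma_2$. There
$$\tau_1-\tau_2=\sqrt{4+(\sigma_1-\sigma_2)^2},\qquad 1+\sigma_1\le\tau_1\le2+\sigma_1,\qquad \tau_1\tau_2\ge\sigma_1(1+\sigma_2).$$
For $\sigma_1\le1$, (B.1) is at most $C\sigma_1^{-3/2}$. For $\sigma_1\ge1$, it is at most $C(1+\sigma_1-\sigma_2)^{-3/2}(1+\sigma_2)^{-3/2}$. Both bounds are integrable on their regions, so $\|G\|\le C$. The range of $G$ lies in the span of $u_1$ and $u_2$.

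**The mean.** Rescaling $s$ and $t$ and using the homogeneity of $g$ gives
$$u_1u_2^\top\iint D_{s,t}(u_1,u_2,u_3)\,ds\,dt=\iint x_1x_2^\top D_{s,t}(x_1,x_2,x_3)\,ds\,dt. \tag{B.2}$$
The same rescaling and Lemma C.4 allow us to take expectations inside the right-hand integral.

Fix $s,t>0$, and put $\sigma_1=s^2$, $\sigma_2=t^2$ and $x=(x_1,x_2,x_3)$. Define
$$N=\begin{pmatrix}s&0\\0&t\\-1&-1\end{pmatrix},\qquad \nu=\frac{(t,s,st)^\top}{\sqrt{\tau_1\tau_2}},\qquad Y=xN,\qquad\zeta=x\nu .$$
Then $N^\top N=\Lambda$, and $\nu$ is a unit vector with $N^\top\nu=0$. Let $a_1,a_2$ be orthonormal eigenvectors of $\Lambda$ for $\tau_1,\tau_2$, and put $y_i=Ya_i/\sqrt{\tau_i}$. The vectors $y_1,y_2,\zeta$ are independent $N(0,\Gamma)$, and $g(Y)=g(\sqrt{\tau_1}y_1,\sqrt{\tau_2}y_2)$.

From $x=Y\Lambda^{-1}N^\top+\zeta\nu^\top$ we get
$$x_1=s\sum_{i=1}^2\frac{a_{i1}}{\sqrt{\tau_i}}\,y_i+\nu_1\zeta,\qquad x_2=t\sum_{i=1}^2\frac{a_{i2}}{\sqrt{\tau_i}}\,y_i+\nu_2\zeta .$$
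The matrix $x_1x_2^\top g(Y)$ is integrable, because $g(Y)\le\|Y\|_F^{-2}$ and $Y$ is Gaussian with covariance of rank at least four. Since $\Lambda_{12}=1$, we have $a_{11}a_{12}=-a_{21}a_{22}=1/(\tau_1-\tau_2)$. Cross terms vanish because $g$ is even in each argument. With $J(\lambda)$ as in Lemma C.3, it follows that
$$\mathbb E\{x_1x_2^\top g(Y)\}=st\left[\frac{\mathbb Eg(Y)}{\tau_1\tau_2}\,\Gamma+\frac1{\tau_1-\tau_2}\left\{\frac{J(\tau_2/\tau_1)}{\tau_1^2}-\frac{J(\tau_1/\tau_2)}{\tau_2^2}\right\}\right].$$

By sign symmetry, each of the four terms of $x_1x_2^\top D_{s,t}$ has this mean. Also $4st\,ds\,dt=d\sigma_1d\sigma_2$. The terms in $J$ are absolutely integrable by (B.1), and by Lemma C.3 they are cancelled by the mean of the second line of (2.2). Hence $\mathbb EG=c_*(\Gamma)\Gamma$, with
$$c_*(\Gamma)=\int_0^\infty\!\!\int_0^\infty\frac{\mathbb E\,g(\sqrt{\tau_1}x_1,\sqrt{\tau_2}x_2)}{\tau_1\tau_2}\,d\sigma_1d\sigma_2<\infty .$$

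**The lower bound.** On $[1,2]^2$ we have $\tau_1\le4$, so the last integrand is at least $\mathbb Eg(x_1,x_2)/64$. Lemma C.5 completes the proof. ∎

### Proof of Theorem 3.3: risk of the arcsine estimator

Split the eigenvalues of $\Gamma$ into nine groups according to their index modulo nine. The sum of each group is at least $\lambda_9+\lambda_{18}+\cdots\ge\kappa\operatorname{Tr}(\Gamma)/9$. Therefore, for $t\ge0$,
$$\mathbb Ee^{-t\|z\|^2}=\prod_j(1+2t\lambda_j)^{-1/2}\le\{1+2t\kappa\operatorname{Tr}(\Gamma)/9\}^{-9/2}.$$
The right side is the Laplace transform of $\kappa\operatorname{Tr}(\Gamma)\chi_9^2/9$. Integrating against $t^3$ and using $\mathbb E(\chi_9^2)^{-4}=1/105$ gives
$$(\mathbb E\|z\|^{-8})^{1/4}\le\frac3{\kappa\operatorname{Tr}\Gamma}. \tag{B.3}$$

Put $M^2=\mathbb E\|\mathcal L(zz^\top)\|^2$. A Gaussian polynomial of degree at most two has $L^4$ norm at most three times its $L^2$ norm (hypercontractivity; Janson, 1997, Chapter 5). Applying this to each coordinate and using Minkowski's inequality shows that $\mathcal L(zz^\top)$ has $L^4$ norm at most $3M$. Since
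$$x_1x_2^\top+x_2x_1^\top=z_+z_+^\top-z_-z_-^\top,\qquad z_\pm=(x_1\pm x_2)/\sqrt2,$$
the image of this matrix under $\mathcal L$ has $L^4$ norm at most $6M$. By (A.1), (B.3) and the inequalities of Hölder and Minkowski,
$$\{\mathbb E\|\mathcal L(H)\|^2\}^{1/2}\le\frac{(9+9\pi)M}{\kappa\operatorname{Tr}\Gamma}.$$
A U-statistic of order two has variance at most $2/n$ times the second moment of its kernel. Proposition 2.1 and $c(\Gamma)\operatorname{Tr}\Gamma\ge1$ now give the first claim.

For the second claim, let $Z'$ be an independent copy of $Z$. Wick's formula gives
$$\mathbb E\|ZZ^\top\|_F^2=\|\Gamma_r\|_F^2+\|\Gamma_c\|_F^2+\mathbb E\operatorname{Tr}(ZZ'^\top ZZ'^\top).$$
The last term is at most $\mathbb E\|ZZ'^\top\|_F^2=\|\Gamma_c\|_F^2$. ∎

### Proof of Theorem 3.4 and Corollary 3.2

If $\|A\|_F=1$, then $\|AA^\top\|_F\le1$. Applying this to the spectral decomposition of $G$, which has rank at most two, gives $\|G_r\|_F\le2\|G\|\le C$.

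Without contamination, $\widehat G_r$ is therefore an average of $\lfloor T/6\rfloor$ independent bounded vectors with mean $c_*(\Gamma)\Gamma_r$. Its expected Frobenius distance from that mean is at most $C/\sqrt T$. By McDiarmid's bounded differences inequality, the distance is at most $C\sqrt{\log(2/\delta)/T}$ with probability at least $1-\delta$. Contamination changes at most $\varepsilon T$ terms, and so moves $\widehat G_r$ by at most $C\varepsilon$. Dividing by $c_*(\Gamma)\ge1/(C\operatorname{Tr}\Gamma)$ proves Theorem 3.4.

By Theorem 2 of Yu et al. (2015), the projection $\widehat P$ on the leading $k$ eigenvectors of any symmetric matrix $S$ satisfies $\|\widehat P-P\|_F\le2\sqrt2\,\|S-\Gamma_r\|_F/\Delta$. Corollary 3.2 follows. ∎

## C Technical Lemmas

**Lemma C.1.** *Let $\mathcal B$ be a nonzero linear space of symmetric $d\times d$ matrices of trace zero, whose nonzero elements have rank greater than $2m$. Let $\mathcal V=\mathcal B^\perp$. Let $f$ be an invariant tempered function on $\mathbb R^{d\times m}$ such that $\mathbb Ef=0$ for all $\Gamma$ in a nonempty open set of positive definite elements of $\mathcal V$.*

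*Fix $1\le\ell\le m$, and let $\varphi\in C_c^\infty(\mathbb R^{d\times m})$ be invariant and vanish near the matrices of rank less than $\ell$. Then there is a function $\tilde\varphi$ with the same properties that equals $\varphi$ on the matrices of rank at most $\ell$ and satisfies $\langle\hat f,\tilde\varphi\rangle=0$.*

*Proof.* Let $\Pi$ be the orthogonal projection on $\mathcal V$. It preserves the trace, and $I_d\in\mathcal V$. By Parseval's formula,
$$\mathbb Ef=(2\pi)^{-dm}\big\langle\hat f,\ \exp\{-\operatorname{Tr}(\Gamma\omega\omega^\top)/2\}\big\rangle,$$
where $\omega\in\mathbb R^{d\times m}$ is the Fourier variable. The right side is holomorphic on the connected set of $\Gamma\in\mathcal V+i\mathcal V$ with positive definite real part. It therefore vanishes on that whole set.

For $\Psi\in C_c^\infty(\mathcal V)$, apply Fourier inversion to $S\mapsto\Psi(S)e^{\operatorname{Tr}(S)/2}$. This writes $\Psi(\Pi(\omega\omega^\top))$ as an integral over $A\in\mathcal V$ of the functions $\exp[-\operatorname{Tr}\{(I_d+iA)\omega\omega^\top\}/2]$, with a rapidly decreasing weight. The integral converges in the Schwartz space. Hence
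$$\big\langle\hat f,\ \Psi(\Pi(\omega\omega^\top))\big\rangle=0. \tag{C.1}$$

Let $\mathcal P_\ell$ be the manifold of positive semidefinite matrices of rank $\ell$, and let $\mathcal P_{<\ell}$ be the set of those of smaller rank. The difference of two elements of $\mathcal P_\ell\cup\mathcal P_{<\ell}$ has rank at most $2m$, and so does every tangent vector to $\mathcal P_\ell$. Neither can be a nonzero element of $\mathcal B$. Thus $\Pi$ is injective on this union and is an immersion on $\mathcal P_\ell$. It is also proper on the union, because it preserves the trace. So $\Pi$ embeds $\mathcal P_\ell$ as a closed submanifold of the open set $\mathcal V\setminus\Pi(\mathcal P_{<\ell})$.

The map $\omega\mapsto\omega\omega^\top$ is a submersion from the matrices of rank $\ell$ onto $\mathcal P_\ell$, and its fibres are the $O(m)$-orbits. Hence $\varphi$ defines a smooth compactly supported function on $\Pi(\mathcal P_\ell)$. Extend it to $\Psi\in C_c^\infty(\mathcal V\setminus\Pi(\mathcal P_{<\ell}))$, and put $\tilde\varphi(\omega)=\Psi(\Pi(\omega\omega^\top))$. The claim follows from (C.1). ∎

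The next proof tests a distribution against a rapidly oscillating function, a standard device in the theory of spectral synthesis.

**Lemma C.2.** *Let $f$ be bounded on $\mathbb R^{d\times2}$, and let $\hat f$ be supported on the matrices of rank at most one. If $\varphi\in C_c^\infty(\mathbb R^{d\times2}\setminus\{0\})$ and its gradient vanish on those matrices, then $\langle\hat f,\varphi\rangle=0$.*

*Proof.* Write $\omega=(a,b)$. By a partition of unity and relabelling, assume that $\varphi$ is supported in an open ball $\mathcal O$ on whose closure $a_1\ne0$. Use the coordinates $(a,b_1,\nu)$, where $\nu_j=b_j-b_1a_j/a_1$ for $j\ge2$. The matrices of rank one are then given by $\nu=0$.

A distribution supported on a coordinate subspace is locally a finite sum of transversal derivatives of distributions on that subspace (Hörmander, 1990, Theorem 2.3.5). So, for $\chi\in C_c^\infty(\mathcal O)$,
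$$\langle\hat f,\chi\rangle=\sum_{|\alpha|\le L}\big\langle T_\alpha,\ \partial_\nu^\alpha\chi|_{\nu=0}\big\rangle .$$
We may assume that $\hat f\ne0$ on $\mathcal O$ and that $L$ is minimal. It suffices to show $L\le1$.

For $\theta\in\mathbb R^{d-1}$, the quantity $\langle\hat f,\chi e^{iR\theta^\top\nu}\rangle$ is a polynomial in $R$. Its coefficient of $R^L$ is $i^L\sum_{|\alpha|=L}\theta^\alpha\langle T_\alpha,\chi|_{\nu=0}\rangle$. Choose $\chi$ and $\theta$ so that this coefficient is nonzero.

The same quantity is at most $\|f\|_\infty$ times the $L^1$ norm of the Fourier transform of $\chi e^{iR\theta^\top\nu}$. The linear part $\sum_j\theta_jb_j$ of the phase only translates that transform, so we drop it and call the resulting function $\chi_R$. The remaining phase depends only on the three linear forms $a_1$, $b_1$ and $\sum_j\theta_ja_j$. Choose orthonormal coordinates $(\omega',\omega'')$, with $\omega'\in\mathbb R^3$, in which it depends only on $\omega'$.

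Then $(1-R^{-2}\nabla^2_{\omega'}-\nabla^2_{\omega''})^d\chi_R$ is bounded in $L^2$, uniformly in $R\ge1$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\hat\chi_R\|_{L^1}=O(1)\left\{\int\big(1+R^{-2}\|y'\|^2+\|y''\|^2\big)^{-2d}\,dy'dy''\right\}^{1/2}=O(R^{3/2}).$$
Hence $L\le3/2$, that is, $L\le1$. ∎

**Lemma C.3.** *For $\lambda>0$, let $J(\lambda)=\mathbb E\{x_1x_1^\top g(x_1,\sqrt\lambda\,x_2)\}$. The symmetric matrix $j_\lambda(u_1,u_2)$ defined in (C.3) below has range in the span of $u_1,u_2$ and satisfies*
$$\|j_\lambda\|\le C\sqrt\lambda/(1+\lambda).$$
*If $\operatorname{rank}(\Gamma)\ge2$, then $\mathbb Ej_\lambda(u_1,u_2)=J(\lambda)$.*

*Proof.* **Construction.** For $\rho\ge0$ and $\psi$ uniform on $[0,2\pi)$, consider the planar vectors
$$x_\psi=(e^{\rho/2}\cos\psi,\ e^{-\rho/2}\sin\psi),\qquad y_\psi=(-e^{\rho/2}\sin\psi,\ e^{-\rho/2}\cos\psi).$$
They span a parallelogram of area one. Hence $g(x_\psi,\sqrt\lambda\,y_\psi)=\lambda/V_\psi^3$, where
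$$V_\psi=\|x_\psi\|^2+\lambda\|y_\psi\|^2=A\cos^2\psi+B\sin^2\psi,$$
with $A=e^\rho+\lambda e^{-\rho}$ and $B=e^{-\rho}+\lambda e^\rho$.

Put $\phi_i(\rho)=\mathbb E_\psi(\lambda x_{\psi,i}^2/V_\psi^3)$ for $i=1,2$. We have $A+B=2(1+\lambda)\cosh\rho$ and $AB\ge\max\{(1+\lambda)^2,\,4\lambda\cosh^2\rho\}$. Therefore
$$\phi_1+\phi_2\le\lambda\,\mathbb E_\psi V_\psi^{-2}=\frac{\lambda(A+B)}{2(AB)^{3/2}}\le\beta:=\frac{\sqrt\lambda}{2(1+\lambda)}.$$
The logarithmic derivatives of $x_{\psi,i}^2$ and $V_\psi$ in $\rho$ are at most one in absolute value, so $|\phi_i'|\le4\phi_i$.

As functions of $s=\sinh\rho$, define
$$F_0=\phi_1+\phi_2,\qquad F_1=(\phi_1-\phi_2)\tanh\rho .$$
Then $|F_i|\le\beta$, $|F_i'(s)|\le5\beta/\sqrt{1+s^2}$ and $F_1(0)=0$. Let
$$f_i(\xi)=F_i(0)+\xi\int_0^{\pi/2}F_i'(\xi\sin\psi)\,d\psi .$$
This is the classical solution of Schlömilch's integral equation
$$\frac2\pi\int_0^{\pi/2}f_i(s\sin\psi)\,d\psi=F_i(s). \tag{C.2}$$
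For monomials, (C.2) is Wallis's identity, and it extends to $C^1$ functions by polynomial approximation.

With $\gamma=u_1^\top u_2$, $\xi=|\gamma|/\sqrt{1-\gamma^2}$ and $e_\pm=(u_1\pm u_2)/\|u_1\pm u_2\|$, define
$$j_\lambda(u_1,u_2)=\frac{f_0(\xi)}2\,(e_+e_+^\top+e_-e_-^\top)+\frac{f_1(\xi)}{2\gamma}\,(e_+e_+^\top-e_-e_-^\top). \tag{C.3}$$
Set $j_\lambda=0$ if $\gamma\in\{0,\pm1\}$, an event of probability zero.

**The bound.** We can write
$$f_i(\xi)=F_i(\xi)+\int_0^1\xi F_i'(\xi r)\{(1-r^2)^{-1/2}-1\}\,dr .$$
Since $|\xi F_i'(\xi r)|\le5\beta/r$, this gives $|f_i|\le\beta(1+5\log2)$. The definition of $f_1$ also gives $|f_1(\xi)|\le8\beta\xi$. As $1/|\gamma|=\sqrt{1+\xi^2}/\xi$, we conclude that $\|j_\lambda\|\le C\beta$.

**The mean.** Condition on $W=x_1x_1^\top+x_2x_2^\top$, and work in an orthonormal eigenbasis of its range. The law of $(x_1,x_2)$ is invariant under right multiplication by $O(2)$. So, up to a common scale and the sign of $x_2$, the pair is conditionally distributed as $(x_\psi,y_\psi)$. Here $\rho$ is determined by $W$ and is almost surely positive. Neither the scale nor the sign affects $j_\lambda$ or $x_1x_1^\top g(x_1,\sqrt\lambda x_2)$. The latter has conditional mean $\operatorname{diag}(\phi_1,\phi_2)$.

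Identify the plane with $\mathbb C$. Then $e_+^2=u_1u_2$, so
$$e_+e_+^\top-e_-e_-^\top=\begin{pmatrix}\operatorname{Re}u_1u_2&\operatorname{Im}u_1u_2\\\operatorname{Im}u_1u_2&-\operatorname{Re}u_1u_2\end{pmatrix}.$$
The complex product of $x_\psi$ and $y_\psi$ is $-\cosh\rho\sin2\psi+i\cos2\psi$, and their inner product is $-\sinh\rho\sin2\psi$. Therefore $\xi=s|\sin2\psi|$ and $\operatorname{Re}(u_1u_2)/\gamma=\coth\rho$, while $\operatorname{Im}(u_1u_2)/\gamma$ is odd in $\psi$.

By (C.2), the conditional mean of $j_\lambda$ is diagonal, with entries $(F_0\pm F_1\coth\rho)/2$. These equal $\phi_1$ and $\phi_2$, so the two conditional means agree. ∎

**Lemma C.4.** *For all unit vectors $u_1,u_2,u_3$, we have $\int_0^\infty\!\int_0^\infty|D_{s,t}(u_1,u_2,u_3)|\,ds\,dt\le C$.*

*Proof.* Let $R^2=s^2+t^2$. Differentiation shows that $\|\nabla g(Y)\|_F\le C\|Y\|_F^{-3}$. So, for $R\ge3$, the value $g(\epsilon_1su_1-u_3,\epsilon_2tu_2-u_3)$ is within $CR^{-3}$ of $g(\epsilon_1su_1,\epsilon_2tu_2)$. The latter does not depend on the signs. Hence $|D_{s,t}|\le CR^{-3}$, which is integrable over $R\ge3$.

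The remaining part is at most the integral of $g(Y)$, with $Y=(su_1-u_3,\,tu_2-u_3)$, over the full disc $R\le3$ in $\mathbb R^2$. Put $\gamma_i=u_i^\top u_3$ and $b^2=2-\gamma_1^2-\gamma_2^2$. Then
$$\|Y\|_F^2=(s-\gamma_1)^2+(t-\gamma_2)^2+b^2,\qquad\|(I-u_3u_3^\top)Y\|_F^2\le9b^2 .$$
The second inequality bounds the smaller singular value of $Y$ by $3b$. If $b=0$, then $g(Y)=0$. Otherwise $g(Y)\le9b^2\|Y\|_F^{-4}$, and this bound has integral $9\pi$ over $\mathbb R^2$. ∎

**Lemma C.5.** *If $\operatorname{rank}(\Gamma)\ge2$, then $\operatorname{Tr}(\Gamma)\,\mathbb Eg(x_1,x_2)\ge e^{-4}/72$.*

*Proof.* By homogeneity, take $\operatorname{Tr}\Gamma=1$. Put $\Phi(t)=\det(I+2t\Gamma)$, $\Gamma_t=\Gamma(I+2t\Gamma)^{-1}$ and $Y=(x_1,x_2)$. A Gaussian change of measure gives
$$\mathbb E\{\det(Y^\top Y)\,e^{-t\|Y\|_F^2}\}=\frac{(\operatorname{Tr}\Gamma_t)^2-\operatorname{Tr}(\Gamma_t^2)}{\Phi(t)}=\frac{\Phi''(t)}{4\Phi(t)^2}.$$
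Since $v^{-3}=\frac12\int_0^\infty t^2e^{-tv}dt$ for $v>0$,
$$\mathbb Eg(x_1,x_2)=\frac18\int_0^\infty\frac{t^2\,\Phi''(t)}{\Phi(t)^2}\,dt .$$
Let $a=1-\lambda_1(\Gamma)\in(0,1)$. The polynomial $\Phi$ has nonnegative coefficients, so $\Phi''(t)\ge\Phi''(0)=4\{1-\operatorname{Tr}(\Gamma^2)\}\ge4a$. Also $\Phi(t)\le(1+2t)e^{2at}\le3te^{2at}$ for $t\ge1$. Therefore
$$\mathbb Eg(x_1,x_2)\ge\frac a{18}\int_1^\infty e^{-4at}\,dt=\frac{e^{-4a}}{72}\ge\frac{e^{-4}}{72}.\qquad∎$$
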